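# Soft clustering by electoral model beyond the convex regime

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Nesterov's electoral model of soft clustering. It has $N$ logit voters with volatility $\mu$, $K$ parties with tolerance $\tau$, convex Lipschitz distances and strongly convex prox-functions. Its known theory requires $\beta=\tau/\mu<1$. We show that sequential elections are stable for all data if and only if $\beta\le 2$.

Our main results concern larger $\beta$. For every fixed $\beta$, a randomized version of the elections with restarts finds an $\epsilon$-approximate *global* minimum of the potential by solving $\tilde O((\tau/\epsilon)^{\beta/2})$ convex problems, independently of $K$, $N$ and the dimension. For fixed $K$ and $N$, the exponent drops to $\frac\beta2(1-\frac1K)$, and the set of optimal clusterings has box dimension at most $\beta(1-\frac1K)$. When the prox-functions are given by an oracle, the exponent $\beta/2$ is optimal up to an additive term of one. For suitable $N$, the other two bounds are attained in the limit as $\beta$ decreases to any multiple of $K$.

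**Keywords:** Soft clustering, electoral models, global optimization, stochastic EM, lower complexity bounds.

## 1 Introduction

**Motivation.** The classical clustering objectives are non-convex, and $K$-means is NP-hard already for two clusters [1]. Nesterov [10] proposed a tractable alternative, in which the data points $v_1,\dots,v_N$ are voters and the centers $x_1,\dots,x_K$ are parties. Voter $i$ supports party $k$ with probability proportional to $e^{-\rho(v_i,x_k)/\mu}$. Each party then moves towards its supporters, paying a penalty $\frac1\tau d_k(x_k)$ for leaving its core values. Repetition of these two steps is a descent method for the potential

$$F(X)=\frac1\tau\sum_{k=1}^K d_k(x_k)-\frac\mu N\sum_{i=1}^N\ln\sum_{k=1}^K e^{-\rho(v_i,x_k)/\mu}.\tag{1.1}$$

As in [10], all our results assume that $\rho(v,\cdot)$ is convex and Lipschitz with constant one, and that each $d_k$ is strongly convex with parameter one, in the same arbitrary norm. Put $\beta=\tau/\mu$. The main theorem of [10] (Theorems 3 and 4 of the discussion paper, where our $\tau$ is denoted by $\hat\tau$) states that for $\beta<1$ the elections converge to a unique limit, linearly with ratio $\beta$.

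This condition is severe. A party never moves farther than $\tau$ from its core. So, for $\beta<1$, the data can shift the centers only by less than the noise level of the voters. The goal of this paper is to find out what can be guaranteed for an arbitrary $\beta$.

The approach of [10] was developed further by means of gradient methods with inexact models [11] and inexact alternating minimization [7]. The closest result on stability is due to Wang [12]. For *affine* logit systems, he doubled the classical contraction bound and showed that the new constant is sharp, using the Lipschitz constant $\frac12$ of the softmax map (see also [8]). Approximation schemes are known for other non-convex objectives, such as fuzzy $K$-means [2] and mean-field free energies [6]. Their running times are exponential in the number of clusters or in a power of the inverse accuracy. We know of no earlier guarantee of global optimality for (1.1) with $\beta>2$.

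We prove the following.

1. The system is stable for all data exactly when $\beta\le2$. The convergence ratio is $\beta/2$ for $\beta<2$, and the rate is $t^{-1/2}$ for $\beta=2$ (Theorem 1). In view of [12], the constant 2 is to be expected. The additions here are the nonlinear responses, the critical case and the exact modulus of contraction.
2. For every $\beta$, the set of global minimizers of $F$ has upper box dimension at most $\beta(1-\frac1K)$ (Theorem 3).
3. For every fixed $\beta\ge2$, a global $\epsilon$-minimizer can be found with high probability after $\tilde O((\tau/\epsilon)^{\beta/2})$ responses of the parties, each of which is a convex problem. The bound does not depend on the size of the system. For fixed $K$ and $N$, the exponent is $\frac\beta2(1-\frac1K)$ (Theorem 4).
4. If $\beta>qK$ for an integer $q\ge1$, then for suitable $N$ the optimal set can have dimension $q(K-1)$. If the prox-functions are given by an oracle, every method needs $\Omega(\epsilon^{-q(K-1)/2})$ calls (Theorem 5).

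Thus, when $K$ is unrestricted, the exponent of oracle complexity lies between $\frac\beta2-1$ and $\frac\beta2$ for every $\beta>2$. Item 3 concerns a modified election process, since the original one can be unstable for $\beta>2$. Item 4 uses non-quadratic prox-functions, so it does not exclude faster methods for the purely Euclidean model.

Our process is a variant of the Monte Carlo and stochastic approximation versions of the EM algorithm [13, 4]. The main step is to show that a single run reaches the global optimum with a probability that is polynomial in the accuracy. For this we combine the telescoping argument behind the logarithmic regret of follow-the-leader [5] with a change of measure. The passage from relative entropy to packing numbers follows the standard use of Fano's inequality [14]. Hiding a small bump from an oracle is a classical device [9].

**Contents.** Section 2 contains two lemmas on the marginal function of a bivariate potential. Section 3 describes the model, and Section 4 gives the exact stability condition. In Section 5 we introduce elections with cumulative polls and estimate their probability of success. Section 6 derives the complexity bounds. Section 7 is devoted to the lower bounds.

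**Notation and generalities.** We fix a norm $\|\cdot\|$ in $\mathbb R^m$. For $X=(x_1,\dots,x_K)\in\mathbb R^{m\times K}$, put $\|X\|^2=\sum_k\|x_k\|^2$. For matrices $G,H\in\mathbb R^{K\times N}$ with columns $g_i,h_i$, we use the averaged quantities

$$\langle G,H\rangle=\frac1N\sum_{i=1}^N\langle g_i,h_i\rangle,\qquad \|H\|=\frac1N\sum_{i=1}^N\|h_i\|_2 .$$

Note that $\|H\|^2\le\frac1N\sum_i\|h_i\|_2^2$. The standard simplex is $\Delta_K$, and $\mathrm{KL}(p\|p')=\sum_kp^{(k)}\ln (p^{(k)}/p'^{(k)})$. The symbol $\tilde O$ hides powers of $\ln(\tau/\epsilon)$ and factors depending on $\beta$.

If a function $\psi$ is strongly convex with parameter $\sigma$ and attains its minimum over a convex set at $x^*$, then on this set

$$\psi(x)\ge\psi(x^*)+\tfrac\sigma2\|x-x^*\|^2.\tag{1.2}$$

The upper box dimension of a bounded set is $\limsup_{\delta\to0}\ln J(\delta)/\ln\frac1\delta$. Here $J(\delta)$ is the largest number of its points with pairwise distances at least $\delta$.

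## 2 Marginal function of a bivariate potential

Let $Q\subseteq\mathbb R^{m\times K}$ be closed and convex. Consider the function

$$L(X,P)=f(X)+\langle G(X),P\rangle,\qquad X\in Q,\quad P\in\mathbb R_+^{K\times N}.$$

**Assumption 1** *The function $f$ is closed and strongly convex on $Q$ with parameter $1/\tau$. The entries of $G$ are convex, and its columns satisfy $\|g_i(X)-g_i(Y)\|_2\le\|X-Y\|$.*

Denote by $X_*(P)$ the unique minimizer of $L(\cdot,P)$, and by $\varphi(P)$ the minimal value. The columns of $P$ are not required to sum to one.

**Lemma 1** *For all $P,P'\ge0$,*

$$\|X_*(P)-X_*(P')\|\le\tau\|P-P'\|,\tag{2.1}$$

$$0\le L(X_*(P),P')-\varphi(P')\le\tfrac\tau2\|P-P'\|^2.\tag{2.2}$$

**Proof:** Let $X=X_*(P)$, $Y=X_*(P')$ and $r=\|X-Y\|$. By (1.2) and Assumption 1,

$$L(X,P')-L(Y,P')=L(X,P)-L(Y,P)+\langle G(X)-G(Y),P'-P\rangle\le-\frac{r^2}{2\tau}+r\|P-P'\|.$$

The right-hand side is at most $\frac\tau2\|P-P'\|^2$, which gives (2.2). By (1.2), the left-hand side is at least $\frac{r^2}{2\tau}$, which gives (2.1). □

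Independent noise in the columns costs a factor $N$ less than (2.2) suggests.

**Lemma 2** *Let $P\ge0$ be a bounded random matrix with independent columns. Then*

$$\mathbf E\,\varphi(P)\ge\varphi(\mathbf EP)-\frac{\tau}{2N^2}\sum_{i=1}^N\mathbf E\|p_i-\mathbf Ep_i\|_2^2 .$$

**Proof:** Let $P^i$ have the first $i$ columns of $P$ and the remaining columns of $\mathbf EP$. By (2.2),

$$\varphi(P^i)\ge L(X_*(P^{i-1}),P^i)-\frac\tau{2N^2}\|p_i-\mathbf Ep_i\|_2^2 .$$

The function $L$ is affine in its second argument. Hence, given $p_1,\dots,p_{i-1}$, the first term on the right has expectation $\varphi(P^{i-1})$. It remains to take expectations and sum over $i$. □

## 3 Electoral model

The opinions $v_i$ and the positions $x_k$ belong to a closed convex set $\mathcal V\subseteq\mathbb R^m$, and $K\ge2$. We write $d_k$ for the function $d(c_k,\cdot)$ of [10], where $c_k$ is the core of party $k$. The following assumption is in force for the rest of the paper.

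**Assumption 2** *Each function $\rho(v,\cdot)\ge0$ is convex and Lipschitz on $\mathcal V$ with constant one. Each function $d_k\ge0$ is closed and strongly convex on $\mathcal V$ with parameter one. The parameters $\tau$ and $\mu$ are positive.*

Put

$$Q=\mathcal V^K,\qquad f(X)=\frac1\tau\sum_kd_k(x_k),\qquad g_i^{(k)}(X)=\rho(v_i,x_k).$$

Then Assumption 1 holds. We call $X_*(P)$ the *response* of the parties to $P$. The voting matrix $P_*(X)$ has the entries

$$p_i^{(k)}(X)=e^{-\rho(v_i,x_k)/\mu}\Big/\sum_{j=1}^Ke^{-\rho(v_i,x_j)/\mu}.$$

The sequential elections of [10] are

$$P_{t+1}=P_*(X_t),\qquad X_{t+1}=X_*(P_{t+1}),\qquad t\ge0.\tag{3.1}$$

**Definition 1** *The system is* stable *if the process (3.1) converges to the same point for every $X_0\in Q$.*

For $P\in\Delta_K^N$, direct substitution gives

$$\Phi(X,P)\stackrel{\rm def}=L(X,P)+\frac\mu N\sum_{i,k}p_i^{(k)}\ln p_i^{(k)}=F(X)+\frac\mu N\sum_i\mathrm{KL}(p_i\|p_i(X)).$$

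The function $F$ is closed and coercive, so it attains its minimum $F_*$. Let $\bar X$ be any minimizer and $\bar P=P_*(\bar X)$. The pair $(\bar X,\bar P)$ minimizes $\Phi$. Hence $\bar X=X_*(\bar P)$, and $\bar X$ is a fixed point of (3.1). Computing $\Phi(X,\bar P)-\Phi(\bar X,\bar P)$ in two ways, we get

$$L(X,\bar P)-\varphi(\bar P)=F(X)-F_*+\frac\mu N\sum_i\mathrm{KL}(\bar p_i\|p_i(X)),\qquad X\in Q.\tag{3.2}$$

Both $F(X)-F_*$ and the relative entropies are nonnegative. This is how global optimality of $\bar X$ enters our analysis.

## 4 Stable electoral systems

Put $r(X,Y)=\|X-Y\|/(2\sqrt2\mu)$. The next lemma rests on the sharp comparison of total variation with the Hilbert metric [3]. We include a short proof.

**Lemma 3** *For all $X,Y\in Q$, we have $\|P_*(X)-P_*(Y)\|\le\sqrt2\tanh r(X,Y)$.*

**Proof:** Let $p=p_i(X)$ and $p'=p_i(Y)$ be different. Put $S=\{k:p^{(k)}>p'^{(k)}\}$ and $\delta=p(S)-p'(S)$. The positive and negative parts of $p-p'$ both have $\ell_1$-norm $\delta$, so $\|p-p'\|_2\le\sqrt2\delta$.

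Any two entries of $g_i(X)-g_i(Y)$ differ by at most $\sqrt2\|X-Y\|=4\mu\, r(X,Y)$. Hence, the log-odds of $S$ under $p$ and $p'$ differ by at most $4r(X,Y)$. On an interval of length $4r$, the logistic function increases by at most $\tanh r$. Thus $\delta\le\tanh r(X,Y)$. □

Together with (2.1), this shows that any two trajectories of (3.1) satisfy

$$r(X_{t+1},Y_{t+1})\le\frac\beta2\tanh r(X_t,Y_t).\tag{4.1}$$

**Theorem 1** *If $\beta\le2$, then the system is stable, and its limit $\bar X$ is the unique minimizer of $F$. For $t\ge1$, the values $r_t=r(X_t,\bar X)$ satisfy*

$$r_t\le\min\Big\{\Big(\frac\beta2\Big)^t,\sqrt{\frac3{2t}}\Big\},\qquad \|P_{t+1}-\bar P\|\le\sqrt2\,r_t,\qquad F(X_{t+1})-F_*\le\tau r_t^2 .$$

*For every $\beta>2$, $K\ge2$ and $N\ge1$, there is an unstable system with $\rho(v,x)=|x-v|$ and quadratic prox-functions.*

**Proof:** Let $\beta\le2$ and apply (4.1) with $Y_t\equiv\bar X$. Since $\tanh r\le\min\{1,r\}$, we get $r_t\le(\beta/2)^t$.

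Comparison of power series gives $(3-r^2)\sinh^2r\le3r^2$, which is equivalent to $\coth^2r\ge r^{-2}+\frac23$. Hence $r_{t+1}^{-2}\ge r_t^{-2}+\frac23$, and the second bound for $r_t$ follows. All minimizers are fixed points, so there is only one. The other two inequalities follow from Lemma 3, (3.2) and (2.2).

Now let $\mathcal V=\mathbb R$, $v_i=0$ and $d_k(x)=\frac12(x-c_k)^2$. Take $c_1=c_2=2\tau$, and $c_k=3\tau+A$ for $k\ge3$, where $A>0$. All voters have the same probabilities $p$, and the response is $x_k=c_k-\tau p^{(k)}$. So the box $\prod_k[c_k-\tau,c_k]$ is invariant. In this box, the quantity $w=(x_2-x_1)/(2\mu)$ evolves as

$$w_{t+1}=\tfrac\beta2S_t\tanh w_t,\qquad S_t=p^{(1)}(X_t)+p^{(2)}(X_t)\ge \underline S\stackrel{\rm def}=1-Ke^{-A/\mu}.$$

If $\beta>2$, choose $A$ so that $\beta\underline S>2$. Then choose a small $w_0>0$ with $\frac\beta2\underline S\tanh w_0\ge w_0$. We get $w_t\ge w_0$ for all $t$. Exchanging the starting positions of the first two parties gives $w_t\le-w_0$ for all $t$. □

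For $K=2$, this example has $S_t=1$, and its two mirror trajectories turn (4.1) into an equality. Therefore, neither the ratio $\beta/2$ nor the critical order $t^{-1/2}$ can be improved.

## 5 Elections with cumulative polls

From now on, $\beta$ is arbitrary. We let the voters cast random ballots, and the parties respond to the accumulated tally. The first polls are very small, and their size grows geometrically.

Fix an integer $\ell\ge1$ and put

$$\alpha=\frac1{N\ell},\qquad T=N\ell^2,\qquad s_t=\frac{e^{\alpha t}}N,\qquad b_t=s_{t+1}-s_t .$$

One *run* is the following process.

> **Initialization.** Set $W_0=0\in\mathbb R^{K\times N}$. Choose $\omega$ uniformly in $\{0,\dots,N-1\}$.
>
> **Iteration $t=0,\dots,T-1$.**
>
> a) Put $P_t=W_t/s_t$. If $t=0$ or $t\equiv\omega \pmod N$, set $X_t=X_*(P_t)$. Otherwise, set $X_t=X_{t-1}$.
>
> b) Independently of the others, each voter $i$ draws a number of ballots from $\{\lfloor b_t\rfloor,\lfloor b_t\rfloor+1\}$ with mean $b_t$. The ballots are cast independently, with probabilities $p_i(X_t)$.
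>
> c) Set $W_{t+1}=W_t+\Xi_t$, where $\Xi_t^{(k,i)}$ counts the new ballots of voter $i$ for party $k$.
>
> **Output.** The point $\hat X\in\{X_0,\dots,X_{T-1}\}$ with the smallest value of $F$.

We also put $P_T=W_T/s_T$. A run needs at most $\ell^2+1$ responses. Denote its law by $\mathbf P$, and define

$$\ell_*=\Big(1-\frac1K\Big)\ell+\frac1K\min\{\ell,\ 1+\ln(N^2\ell)\},\qquad B=\frac\beta2(\ell_*+10).$$

For the analysis, fix a minimizer $\bar X$. Let $\bar{\mathbf P}$ be the law of the *ideal* run, in which voter $i$ always uses the probabilities $\bar p_i$ and all other rules are unchanged. Its expectation is $\bar{\mathbf E}$. In the ideal run, all columns of all matrices $\Xi_t$ are independent of each other and of $\omega$.

**Lemma 4** *The ideal run satisfies $\bar{\mathbf E}\|P_t-\bar P\|^2\le1/s_t$ for $0\le t\le T$, and*

$$N\sum_{t<T}b_t\,\bar{\mathbf E}\big[L(X_t,\bar P)-\varphi(\bar P)\big]\le\mu B.\tag{5.1}$$

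**Proof:** *Variances.* Let $a=\|\bar p_i\|_2^2\in[\frac1K,1]$. Let $v\le\min\{b_t,1\}$ be the variance of the number of ballots of one voter at iteration $t$. Column $i$ of $\Xi_t$ has mean $b_t\bar p_i$, and its total variance is

$$b_t(1-a)+va\le\nu_t\stackrel{\rm def}=\Big(1-\frac1K\Big)b_t+\frac1K\min\{b_t,1\}\le b_t .$$

Thus $\bar{\mathbf E}P_t=(1-s_0/s_t)\bar P$. Since $s_0\le1$,

$$\bar{\mathbf E}\|P_t-\bar P\|^2\le\frac{s_0^2+(s_t-s_0)}{s_t^2}\le\frac1{s_t}.$$

*One iteration.* Put $Y_t=X_*(P_t)$ and

$$e_t=\bar{\mathbf E}L(Y_t,\bar P)-\varphi(\bar P)\ge0,\qquad V_t=s_t\big(\bar{\mathbf E}\varphi(P_t)-\varphi(\bar P)\big).$$

Let $\gamma=b_t/s_{t+1}=1-e^{-\alpha}\le\alpha$. Given $P_t$, the matrix $P_{t+1}$ has independent columns and mean $P'=(1-\gamma)P_t+\gamma\bar P$. By Lemma 2 and (2.2),

$$\bar{\mathbf E}[\varphi(P_{t+1})\mid P_t]\ge L(Y_t,P')-\frac\tau2\gamma^2\|P_t-\bar P\|^2-\frac{\tau\nu_t}{2Ns_{t+1}^2}.$$

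Here $L(Y_t,P')=(1-\gamma)\varphi(P_t)+\gamma L(Y_t,\bar P)$. Multiplying by $s_{t+1}$ and taking expectations, we obtain

$$b_te_t\le V_{t+1}-V_t+\frac\tau2\gamma^2e^\alpha+\frac{\tau\nu_t}{2Ns_{t+1}}.\tag{5.2}$$

*Summation.* Since $\varphi(P_T)\le L(\bar X,P_T)$, we have $V_T\le s_0(L(\bar X,0)-\varphi(\bar P))$. Also, $V_0=s_0(\varphi(0)-\varphi(\bar P))$. As $\bar X=X_*(\bar P)$ and $\|\bar P\|\le1$, inequality (2.2) gives

$$N(V_T-V_0)\le L(\bar X,0)-\varphi(0)\le\frac\tau2 .$$

Next, $\gamma^2e^\alpha=4\sinh^2\frac\alpha2\le1.1\alpha^2$ and $NT\alpha^2=1$. Finally,

$$\sum_{t<T}\frac{\nu_t}{s_{t+1}}\le\Big(1-\frac1K\Big)\alpha T+\frac1K\sum_{t=1}^{T}\min\{\alpha,Ne^{-\alpha t}\}\le\ell_* .$$

Indeed, the last sum is at most $\alpha T=\ell$. It is also at most $\int_0^\infty\min\{\alpha,Ne^{-\alpha t}\}\,dt=1+\ln(N^2\ell)$. So, summing (5.2), we get

$$N\sum_{t<T}b_te_t\le\frac\tau2(\ell_*+2.1).\tag{5.3}$$

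*Delayed responses.* We have $X_t=Y_{\sigma(t)}$, where $\sigma(t)\le t$ is the time of the last response. It depends only on $\omega$, so it is independent of $Y_0,Y_1,\dots$.

For $j\ge1$, the event $\sigma(t)=j$ requires $j\le t<j+N$ and has probability at most $1/N$. For such $t$, we have $b_t\le e^{1/\ell}b_j$. The event $\sigma(t)=0$ requires $t<N$, and $e_0\le\tau/2$ by (2.2). Therefore, the left-hand side of (5.1) is at most

$$N(s_N-s_0)e_0+e^{1/\ell}N\sum_{j<T}b_je_j\stackrel{(5.3)}\le\frac\tau2\Big[e^{1/\ell}-1+e^{1/\ell}(\ell_*+2.1)\Big].$$

Since $(e^{1/\ell}-1)\ell_*\le(e^{1/\ell}-1)\ell\le e-1$, the bracket is at most $\ell_*+10$. □

Now we transfer this estimate to the real run.

**Theorem 2** *For every $\beta>0$ and every integer $\ell\ge1$,*

$$\mathbf P\Big(F(\hat X)-F_*\le\frac{\mu(B+1)}{e^\ell-1}\Big)\ge\frac12e^{-B}.$$

**Proof:** Both laws live on the same finite set of histories, and all voting probabilities are positive. Under both laws, $X_t$ is the same function of $\omega$ and of the earlier ballots. So the likelihood ratio is

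$$\Lambda=\frac{d\bar{\mathbf P}}{d\mathbf P}=\prod_{t,i,k}\Big(\bar p_i^{(k)}/p_i^{(k)}(X_t)\Big)^{\Xi_t^{(k,i)}} .$$

In the ideal run, $\Xi_t$ is independent of $X_t$ and has mean $b_t\bar P$. Hence

$$\bar{\mathbf E}\ln\Lambda=\sum_{t<T}b_t\sum_i\bar{\mathbf E}\,\mathrm{KL}(\bar p_i\|p_i(X_t)).$$

Define $Z=\frac N\mu\sum_{t<T}b_t(F(X_t)-F_*)\ge0$. By (3.2) and (5.1),

$$\bar{\mathbf E}[Z+\ln\Lambda]\le B.\tag{5.4}$$

Jensen's inequality gives $\mathbf Ee^{-Z}=\bar{\mathbf E}e^{-Z-\ln\Lambda}\ge e^{-B}$. On the other hand,

$$\mathbf Ee^{-Z}\le\mathbf P(Z\le B+1)+e^{-B-1}.$$

Thus $\mathbf P(Z\le B+1)\ge\frac12e^{-B}$. It remains to note that $N\sum_{t<T}b_t=e^\ell-1$, so that $\mu Z\ge(e^\ell-1)(F(\hat X)-F_*)$. □

The law $\mathbf P$ does not depend on the chosen minimizer, while (5.4) holds for all minimizers. This limits their number and gives a substitute for uniqueness.

**Theorem 3** *For every $\beta>0$, the set of minimizers of $F$ has upper box dimension at most $\beta(1-\frac1K)$.*

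**Proof:** Let $\bar X^1,\dots,\bar X^J$ be minimizers with pairwise distances at least $\delta$. By (2.1), their voting matrices $\bar P^j$ have pairwise distances at least $\delta/\tau$. So the events

$$A_j=\Big\{\|P_T-\bar P^j\|<\frac\delta{2\tau}\Big\}$$

are disjoint, and $\mathbf P(A_j)\le1/J$ for some $j$.

Take the smallest $\ell\ge2$ with $e^\ell/\ell\ge4N\tau^2/\delta^2$, and let $\bar{\mathbf P}$ be the ideal law for $\bar X^j$. By Lemma 4 and Markov's inequality, $\bar{\mathbf P}(A_j)\ge1-1/\ell$. By (5.4) and the data processing inequality for the event $A_j$,

$$B\ge\bar{\mathbf E}\ln\Lambda\ge\Big(1-\frac1\ell\Big)\ln J-\ln2 .$$

As $\delta\to0$, we have $\ell\sim2\ln\frac1\delta$ and $B\sim\frac\beta2(1-\frac1K)\ell$. □

## 6 Computational aspects of global clustering

We call $X\in Q$ an *$\epsilon$-solution* if $F(X)-F_*\le\epsilon$. For $\beta<2$, Theorem 1 provides one after $O(\ln\frac\tau\epsilon)$ responses. In the remaining range, we restart the process of Section 5.

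**Theorem 4** *Let $\beta\ge2$, $u=\tau/\epsilon\ge3$ and $\delta\in(0,\frac12]$. Choose $\ell=\lceil\ln(u\ln u)\rceil+3$. Then the best output of $\lceil2e^B\ln\frac1\delta\rceil$ independent runs is an $\epsilon$-solution with probability at least $1-\delta$. The total number of responses and evaluations of $F$ is*

$$O\Big(\big[e^{14}\,U\ln u\big]^{\beta/2}\,\ln^2u\,\ln\frac1\delta\Big),\qquad U=\min\{u,\ N^{2/K}u^{1-1/K}\},$$

*where the constant in $O(\cdot)$ is absolute.*

**Proof:** We have $20u\ln u\le e^\ell\le e^4u\ln u$ and $\ell\le2\ln u+3\le5\ln u$. Since $\mu\le\tau/2$,

$$\mu(B+1)\le\frac\tau2(\ell+11)\le\tau(\ln u+7)\le\epsilon(e^\ell-1).$$

By Theorem 2, each run succeeds with probability at least $\frac12e^{-B}$. So all of them fail with probability at most $\delta$. Further,

$$e^{\ell_*}=\min\{e^\ell,\ e^{(1-1/K)\ell}(eN^2\ell)^{1/K}\}\le e^4U\ln u .$$

Hence $e^B\le[e^{14}U\ln u]^{\beta/2}$. Each run uses at most $\ell^2+1$ responses and evaluations. □

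The responses need not be exact. Suppose that a deterministic routine returns $\tilde Y_t\in Q$ with

$$L(\tilde Y_t,P_t)\le\varphi(P_t)+\zeta,\qquad\zeta=\tau e^{-2\ell}.$$

By (1.2), $\|\tilde Y_t-Y_t\|\le\sqrt{2\tau\zeta}$. Therefore,

$$L(\tilde Y_t,\bar P)\le L(Y_t,\bar P)+\zeta+\sqrt{2\tau\zeta}\,\|P_t-\bar P\|.$$

Since $P_t\ge0$ and $\bar{\mathbf E}P_t\le\bar P$ entrywise, we have $\bar{\mathbf E}\|P_t-\bar P\|\le2$. So the left-hand side of (5.1) grows by at most $e^\ell(\zeta+2\sqrt{2\tau\zeta})\le4\tau$. Theorems 2 and 4 then remain valid, with the constant 10 in the definition of $B$ replaced by 18. In Theorem 4, $e^{14}$ becomes $e^{22}$, and the same $\ell$ works because $\tau(\ln u+11)\le\epsilon(e^\ell-1)$.

Apart from the responses and the evaluations, a run draws at most $e^\ell+N^2\ell^2$ ballots. Suppose that $F$ and $P_*$ can be evaluated in polynomial time, and that the convex response problems can be solved in time polynomial in their size and in $\tau/\zeta$. Then, for each fixed $\beta$, the whole method is polynomial in $m$, $K$, $N$ and $\tau/\epsilon$.

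## 7 Lower bounds

We allow a method to know $\mathcal V$, $\rho$, the voters, $\tau$ and $\mu$. It learns the prox-functions from an oracle. One call returns either the values and subgradients of the functions $d_k$ at a chosen $X\in Q$, or the exact response $X_*(P)$ to a chosen $P\ge0$. The method of Theorem 4 works with this oracle.

**Theorem 5** *Let $K\ge2$ and $q\ge1$ be integers, $\beta>qK$, and $D=q(K-1)$. There exist $m$, $N$ and $c,\epsilon_0>0$, depending only on $K,q,\beta$, with the following properties.*

1. *For some system with these parameters, the set of minimizers of $F$ contains a smooth manifold of dimension $D$.*
2. *Let $\epsilon\le\epsilon_0\mu$. Suppose that, on every system with these parameters, a randomized method makes at most $M$ calls and finds an $\epsilon$-solution with probability at least $\frac12$. Then $M\ge c(\mu/\epsilon)^{D/2}$.*

**Proof:** By scaling, we may assume that $\mu=1$ and $\tau=\beta$. Large groups of voters will create $D$ flat directions of the potential. A few additional voters will record all these directions in the position of the first party.

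*Voters.* Let $m=qK$, with the Euclidean norm. Index the coordinates and the coordinate vectors $e_{l,j}$ by pairs $(l,j)$, where $1\le l\le K$ and $1\le j\le q$. For an integer $n$, put $N=q(n+K-1)$ and $a=n/N$. Since $\beta>qK$, we can choose $n$ large and $R\in(0,\frac12]$ small so that

$$N>\beta,\qquad\frac{\beta a}Ke^{-R}\ge1+R^2.\tag{7.1}$$

Let $\mathcal V=\{x:\|x\|\le R\}$ and $\rho(v,x)=\ln K+\langle v,x\rangle/R$. This function satisfies Assumption 2. Place $n$ voters at each point $Re_{1,j}$, and one voter at each point $Re_{l,j}$ with $l\ge2$.

*Parties.* Define the following functions of real variables:

$$\lambda(\xi,y)=\frac1N\ln\frac{K-2+e^{-R\xi}+e^{-y}}K,\qquad\psi(y)=\frac{y^2}\beta-\frac y{KN},$$

$$\chi(\xi)=\max_{y\in\mathbb R}\,[\lambda(\xi,y)-\psi(y)].$$

We have $\lambda_{yy}\le\frac1{4N}<\psi''$, so the maximizer $y(\xi)$ is unique and smooth. Moreover, $y(0)=0$, and $y'(0)\ne0$ because $\lambda_{\xi y}\ne0$. The function $\chi$ is convex, being a maximum of convex functions.

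For the first party, take

$$d_1(x)=\frac{\beta a}K\sum_je^{-x^{(1,j)}}+\beta\sum_{l\ge2}\sum_j\psi(x^{(l,j)}).$$

By (7.1), it is strongly convex on $\mathcal V$ with parameter $1+R^2$.

For $k\ge2$, consider the subspace

$$E_k=\{x:\ x^{(k,j)}=Rx^{(1,j)}\text{ for all }j,\ \ x^{(l,j)}=0\text{ for }l\ne1,k\}.$$

Denoting by $\tilde x$ the orthogonal projection of $x$ onto $E_k$, put

$$d_k(x)=\beta\sum_j\Big[\frac aKe^{-\tilde x^{(1,j)}}+\chi(\tilde x^{(1,j)})\Big]+\frac12\|x-\tilde x\|^2+\beta\|x-\tilde x\|.$$

Since $\|\tilde x\|^2=(1+R^2)\sum_j(\tilde x^{(1,j)})^2$, condition (7.1) makes $d_k$ strongly convex on $\mathcal V$ with parameter one. Adding a large common constant makes all prox-functions in this proof nonnegative. It only shifts $F$, so we omit it.

*Minimizers.* The second term of (1.1) is Lipschitz in each $x_k$ with constant one. Hence, for $k\ge2$, replacing $x_k$ by its projection onto $E_k$ does not increase $F$. So assume that $x_k\in E_k$ for $k\ge2$, and write

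$$\xi_{kj}=x_k^{(1,j)}\ \ (k\ge1),\qquad y_{kj}=x_1^{(k,j)}\ \ (k\ge2),\qquad Z_j=\frac1K\sum_{k=1}^Ke^{-\xi_{kj}}.$$

Substitution in (1.1) gives

$$F(X)=a\sum_j(Z_j-\ln Z_j)+\sum_{k\ge2}\sum_j\big[\psi(y_{kj})+\chi(\xi_{kj})-\lambda(\xi_{kj},y_{kj})\big]\ge aq .$$

Equality holds when $Z_j=1$ and $y_{kj}=y(\xi_{kj})$ for all $j$ and all $k\ge2$. For all small values of the $D$ parameters $\xi_{kj}$, $k\ge2$, these equations determine $x_1$ smoothly, and all positions lie in the interior of $\mathcal V$. This proves the first statement, with $F_*=aq$.

*Hidden minimum.* Since $y'(0)\ne0$, the position $x_1$ is a bi-Lipschitz function of these $D$ parameters near zero. So, for all small $h>0$, there are $J\ge c_1h^{-D}$ points $z$ with the following properties: each is the first position in some minimizer, and the closed balls $U_z$ of radius $h$ around them are disjoint. Here $c_1>0$ does not depend on $h$.

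For each such $z$, replace $d_1$ by $d_1-\theta_z$, where

$$\theta_z(x)=\frac{R^2}{8h^2}\big(h^2-\|x-z\|^2\big)_+^2 .$$

This function is continuously differentiable, and $\nabla^2\theta_z\preceq R^2I$ off the boundary of $U_z$. Thus, the perturbed system still satisfies Assumption 2. Its potential is $F(X)-\theta_z(x_1)/\beta$.

Choose $h$ from the equation $R^2h^2/(8\beta)=2\epsilon$. The minimum of the perturbed potential is then $aq-2\epsilon$. So every $\epsilon$-solution of the perturbed system has $x_1\in U_z$.

Fix the random choices of the method and run it on the unperturbed system. Mark the first column of each queried point, of each response received, and of the output. This gives at most $M+1$ marked points.

Suppose that none of them lies in $U_z$. Then the run on the system perturbed at $z$ is the same. This is clear for the values and subgradients. An unperturbed response with $x_1\notin U_z$ remains a local minimizer of the perturbed response problem, and hence it is the global minimizer of this convex problem. So the method returns the same output, which is not an $\epsilon$-solution.

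Thus, for a uniformly random $z$, the probability of success is at most $(M+1)/J$. Therefore $M\ge J/2-1$, and the second statement follows from the choice of $h$. □

Let us compare the bounds. As $\beta$ decreases to $qK$, the value $\beta(1-\frac1K)$ tends to $D$. Hence, for every $K\ge2$, the coefficient $1-\frac1K$ cannot be decreased, either in Theorem 3 or in the exponent of Theorem 4 for fixed $K$ and $N$.

For an arbitrary $\beta>2$, take $q=1$ and $K=\lceil\beta\rceil-1$. The exponent of the lower bound is then

$$\frac{\lceil\beta\rceil-2}2\ge\max\Big\{\frac12,\ \frac\beta2-1\Big\},$$

while Theorem 4 has exponent at most $\beta/2$. In particular, the value $\beta=2$ also separates logarithmic from polynomial worst-case dependence on $1/\epsilon$. We do not determine the exact exponent for a given $\beta>2$.

## References

[1] D. Aloise, A. Deshpande, P. Hansen, and P. Popat. NP-hardness of Euclidean sum-of-squares clustering. *Machine Learning*, **75**(2), 245–249 (2009).

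[2] J. Blömer, S. Brauer, and K. Bujna. Complexity and approximation of the fuzzy K-means problem. arXiv:1512.05947 (2015).

[3] S.N. Cohen and E. Fausti. Hyperbolic contractivity and the Hilbert metric on probability measures. arXiv:2309.02413 (2023).

[4] B. Delyon, M. Lavielle, and E. Moulines. Convergence of a stochastic approximation version of the EM algorithm. *Annals of Statistics*, **27**(1), 94–128 (1999).

[5] E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, **69**, 169–192 (2007).

[6] V. Jain, F. Koehler, and A. Risteski. Mean-field approximation, convex hierarchies, and the optimality of correlation rounding: a unified perspective. arXiv:1808.07226 (2018).

[7] D. Müller and V. Shikhman. Network manipulation algorithm based on inexact alternating minimization. arXiv:2107.03754 (2021).

[8] P. Nair. Softmax is 1/2-Lipschitz: a tight bound across all $\ell_p$ norms. Preprint (2025).

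[9] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley (1983).

[10] Yu. Nesterov. Soft clustering by convex electoral model. CORE Discussion Paper 2018/01; *Soft Computing*, **24**(23), 17609–17620 (2020).

[11] F. Stonyakin, D. Dvinskikh, P. Dvurechensky, et al. Gradient methods for problems with inexact model of the objective. arXiv:1902.09001 (2019).

[12] T. Wang. Sharp spectral thresholds for logit fixed points. arXiv:2605.15651 (2026).

[13] G.C.G. Wei and M.A. Tanner. A Monte Carlo implementation of the EM algorithm and the poor man's data augmentation algorithms. *Journal of the American Statistical Association*, **85**, 699–704 (1990).

[14] Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, **27**(5), 1564–1599 (1999).
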